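\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\def\om{\Omega}
\def\p{\partial}
\def\e{\varepsilon}
\def\U{\mathcal{U}}
\def\R{\mathbb{R}}
\def\Tm{T_{\max}}

\title{Existence and nonexistence of time optimal controls\\ for semilinear heat equations without the sign condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of steering a semilinear heat equation to zero in minimal time, on a bounded $C^2$ domain of $\R^d$, by interior controls whose $L^q$ norm ($d<q<\infty$, $q\ge2$) is at most $M$. Under a sign condition, L.~Wang and Q.~Yan proved that optimal controls exist and are bang-bang. We replace that condition by a source term asymptotic to $|y|^{p-1}y$. Below the Sobolev exponent $p_S$, both conclusions hold whenever there is an admissible control. This range is sharp. For $d\ge3$ and the pure power with $p>p_S$, we construct a datum which can be steered to zero for every $M>0$, while the bounds $M$ admitting an optimal control have density zero at $M=0$. For each $p\ge p_S$, the critical value included, and each $M$, we construct a smooth nonlinearity of this growth, vanishing near zero, and an open set of data with admissible controls but no optimal control.
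\end{abstract}

\section{Introduction}

Let $\om\subset\R^d$ be a bounded domain of class $C^2$, and let $\chi_\omega$ be the characteristic function of a non-empty open set $\omega\subset\om$. Fix $q\in(d,\infty)$ with $q\ge2$. We write $\|\cdot\|_r$ for the norm of $L^r(\om)$, and $C_0(\om)$ for the continuous functions on $\overline\om$ that vanish on $\p\om$. For $M>0$, put
\[
\U_M\triangleq\{u\in L^\infty(0,\infty;L^q(\om)):\ \|u(t)\|_q\le M\ \mbox{for a.e. }t\}.
\]
Three hypotheses on a function $f:\R\to\R$ will appear, the last one with an exponent $p>1$:

\medskip
\noindent$(H_1)$ $f$ is locally Lipschitz;\\
$(H_2)$ $rf(r)\ge0$ for every $r$;\\
$(H_3)$ $f(0)=0$, and $f(r)/(|r|^{p-1}r)\to-1$ as $|r|\to\infty$.
\medskip

\noindent Under $(H_1)$, for $y_0\in C_0(\om)$ and $u\in\U_M$, the equation
\begin{equation}\label{eq}
\left\{\begin{array}{ll}
y_t-\Delta y+f(y)=\chi_\omega u&\mbox{in }\om\times(0,\Tm),\\
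y=0&\mbox{on }\p\om\times(0,\Tm),\\
y(0)=y_0&\mbox{in }\om
\end{array}\right.
\end{equation}
has a unique maximal solution $y(\cdot;y_0,u)\in C([0,\Tm);C_0(\om))$, where $\Tm=\Tm(y_0,u)$. Let $y_0\ne0$. A control $u\in\U_M$ is \emph{admissible} if $y(T;y_0,u)=0$ for some $T<\Tm$, and $T(u)$ is the first such time. We always set $u=0$ after $T(u)$, so that the state stays at zero. Our problem is
\[
(P)\qquad T^*(M)\triangleq\inf\{T(u):\ u\in\U_M\mbox{ is admissible}\}.
\]
A control attaining the infimum is \emph{optimal}.

Under $(H_1)$ and $(H_2)$, Wang and Yan \cite{WY} proved that $(P)$ has admissible controls, that it has optimal controls, and that each optimal control is \emph{bang-bang}: $\|u(t)\|_q=M$ for a.e.\ $t<T^*(M)$. Once $(H_2)$ is dropped, large data may blow up under every control, so admissibility has to be assumed. We ask how far the other two conclusions then extend. The answer is given by the Sobolev exponent: $p_S=(d+2)/(d-2)$ for $d\ge3$, and $p_S=\infty$ for $d\le2$.

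\begin{Theorem}\label{Sub}
Assume $(H_1)$ and $(H_3)$ with $1<p<p_S$. If $(P)$ has an admissible control, then it has an optimal control, and every optimal control is bang-bang.
\end{Theorem}

Our main results are the next two theorems. Both hold for arbitrary $\om$, $\omega$ and $q$ as above.

\begin{Theorem}\label{Power}
Let $d\ge3$, $p>p_S$ and $f(r)=-|r|^{p-1}r$. There are $y_0\in C^1(\overline\om)\cap C_0(\om)$ and $C,\sigma>0$ with the following properties. The problem $(P)$ has admissible controls for every $M>0$. For every $m>0$, the set of $M\in(0,m)$ for which $(P)$ has an optimal control has outer measure at most $Cm^{1+\sigma}$.
\end{Theorem}

\begin{Theorem}\label{Critical}
Let $d\ge3$, $p\ge p_S$ and $M>0$. For $K>0$, consider the smooth function
\begin{equation}\label{fK}
f(r)=\left\{\begin{array}{ll}
0,&|r|\le K,\\
-|r|^{p-1}r\,\exp\big(-1/\log(|r|/K)\big),&|r|>K,
\end{array}\right.
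\end{equation}
which satisfies $(H_1)$ and $(H_3)$. If $K$ is large enough, there is a non-empty open set $\mathcal O\subset C_0(\om)$ such that, for each $y_0\in\mathcal O$, the problem $(P)$ has admissible controls and has no optimal control.
\end{Theorem}

Thus, for any given $\om,\omega,q,M$, admissibility implies the existence of an optimal control throughout the class $(H_1)$, $(H_3)$ \emph{if and only if} $p<p_S$. We do not decide the case of the pure power with $p=p_S$, nor whether the exceptional small bounds allowed in Theorem~\ref{Power} occur.

The bang-bang property for infinite-dimensional systems goes back to Fattorini \cite{F}. Its derivation from null controllability on measurable sets of times is due to Mizel and Seidman \cite{MS}, and to G.~Wang \cite{W} for interior controls. Semilinear equations with $(H_2)$ were treated in \cite{PWZ} for globally Lipschitz $f$ and in \cite{WY} for locally Lipschitz $f$. Kunisch and L.~Wang \cite{KW} dispensed with $(H_2)$, with conclusions that are local in the datum and the control bound.

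The closest work on existence is that of Amann and Quittner \cite{AQ}. They solved fixed-time problems with final observation for subcritical explosive equations, and showed that their growth conditions are essentially optimal for such problems. So the role of the Sobolev exponent in optimal control is not new. Theorem~\ref{Sub} rests, like their result, on the bootstrap argument of Quittner \cite{Q}. The difficulty in Theorems~\ref{Power} and \ref{Critical} is that $(P)$ has no cost or target to adjust. Blow-up must be shown to be advantageous for reaching exactly zero, against all controls in the ball $\U_M$. We know of no earlier example of this for $(P)$, at either supercritical or critical growth.

Our datum is a negative multiple of the first eigenfunction plus a narrow positive spike. The height of the spike is such that nonnegative controls lead to blow-up, while some negative control prevents it. We show that any solution which survives soon loses its spike, whatever the control. The remaining state is essentially negative, so additional heat helps. Hence one gains by weakening the negative part of the control, and this is always possible because survival is an open condition.

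The disappearance of the spike is related to the regularization of uncontrolled supercritical threshold solutions \cite{GV,CDZ}. Our proof of it uses the weighted energy of Giga and Kohn \cite{GK}, in the spirit of \cite{CDZ,S}. At $p=p_S$ that energy is not small, and a local Pohozaev identity takes its place. For the pure power we also use the a.e.\ differentiability of $T^*(M)$, an instance of Struwe's monotonicity trick \cite{St}.

From control theory we need only the following.

\begin{Lemma}[\cite{WY}]\label{Local}
Assume $(H_1)$.

{\rm(i)} Let $T,B>0$, and let $F\subset(0,T)$ have positive measure. There are $\rho_0,\kappa>0$ such that, if $\|\phi\|_{L^\infty(\om\times(0,T))}\le B$, $w_0\in C_0(\om)$ and $\|w_0\|_\infty\le\rho_0$, then for some $v$ with $\|v\|_{L^\infty(\om\times(0,T))}\le\kappa\|w_0\|_2$ the problem
\[
w_t-\Delta w+f(\phi+w)-f(\phi)=\chi_\omega\chi_Fv,\qquad w(0)=w_0,\quad w(T)=0
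\]
has a solution in $C([0,T];C_0(\om))$.

{\rm(ii)} Every optimal control of $(P)$ is bang-bang.
\end{Lemma}

\begin{Remark}
Part {\rm(i)} is Proposition~3.1 of \cite{WY}. Its constants involve $\phi$ only through the Lipschitz constant of $f$ on $[-B-1,B+1]$. Part {\rm(ii)} is what the proof of Theorem~1.1 in \cite{WY} shows: that proof uses {\rm(i)}, a time shift and uniqueness of solutions, none of which needs $(H_2)$.
\end{Remark}

Section 2 contains two linear lemmas and the analysis of the spike. The three theorems are proved in Section 3.

\section{Preliminary results}

Let $S(t)$ be the Dirichlet heat semigroup and $\langle\cdot,\cdot\rangle$ the inner product of $L^2(\om)$. Let $\lambda_1<\lambda_2$ be the first two eigenvalues of $-\Delta$, and $e_1>0$ the first eigenfunction, with $\|e_1\|_2=1$. Put $X\triangleq C^1(\overline\om)\cap C_0(\om)$, with the $C^1$ norm.

We recall some standard facts (see \cite{LSU,QS}). Since $q>d$, there is $\theta_0<1$ with
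\begin{equation}\label{smooth}
\|S(t)z\|_X\le Ct^{-\theta_0}e^{-\lambda_1t/2}\|z\|_q,\qquad
\Big\|\int_0^tS(t-s)\chi_\omega u(s)\,ds\Big\|_X\le C_0M
\end{equation}
for $t>0$ and $u\in\U_M$. By Hopf's lemma, $|z|\le C\|z\|_Xe_1$ for $z\in X$, and $S(t)w\ge c(t,w)e_1$ with $c(t,w)>0$ if $t>0$ and $0\le w\not\equiv0$. The first of these facts gives, by duality,
\begin{equation}\label{dual}
\|S(1)w\|_2\le C\langle w,e_1\rangle\qquad\mbox{for }w\ge0.
\end{equation}
Equation (\ref{eq}) obeys the comparison principle, and its solution is unbounded if $\Tm<\infty$. As functions of $(y_0,u)\in C_0(\om)\times L^\infty(0,\infty;L^q(\om))$, the time $\Tm$ is lower semicontinuous, and $y(t;y_0,u)\in X$ is continuous for $0<t<\Tm$. Solutions belong to $H^1(L^2)\cap L^2(H^2)$ on compact subintervals of $(0,\Tm)$, and up to $t=0$ if $y_0\in X$. This justifies the energy identities below.

The first lemma makes precise the statement that additional heat helps.

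\begin{Lemma}\label{Heat}
Let $f=0$ and $M,B>0$. There is $A_0$ with the following property. Suppose that $z\in C_0(\om)$, that $\|z+Ae_1\|_\infty\le B$ for some $A\ge A_0$, and that $u\in\U_M$ steers $z$ to zero at time $T$. If $w\in C_0(\om)$ is small and $0\le w\not\equiv0$, then some control in $\U_M$ steers $z+w$ to zero before time $T$.
\end{Lemma}

\begin{proof}
Put $a=-\langle z,e_1\rangle$. For large $A_0$ we have $a\ge A_0/2$ and $\|z\|_2\le2a$. Projecting the equation on $e_1$ gives $ae^{-\lambda_1T}\le CM$, so $T$ is large when $A_0$ is. Let $\eta=\langle w,e_1\rangle/a\in(0,1)$ and $\xi=\eta z+w$. Then $\xi\perp e_1$, and $\|S(1)\xi\|_2\le C\eta a$ by (\ref{dual}). Hence
\[
\|S(T-1)\xi\|_2\le C\eta ae^{-\lambda_2T}\le C\eta Me^{-(\lambda_2-\lambda_1)T}.
\]
By Lemma~\ref{Local}(i) and linearity, if $A_0$ is large, a control $v\in\U_{\eta M/2}$ supported in $(T-1,T)$ steers $\xi$ to zero at time $T$. The control $(1-\eta)u+v$ then steers $z+w=(1-\eta)z+\xi$ to zero at time $T$, and its norm is at most $(1-\eta/2)M$. By Lemma~\ref{Local}(ii), it is not optimal.
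\end{proof}

For the pure power we shall use a cone property instead. Put $\mu\triangleq(\lambda_2-\lambda_1)/2$.

\begin{Lemma}\label{Cone}
There are $c_0\in(0,1/4]$ and $a_0\in(0,\lambda_1/2]$ such that the following holds, with
\[
\mathcal C^\pm\triangleq\{z\in L^2(\om):\ \pm\langle z,e_1\rangle\ge c_0\|z\|_2>0\}.
\]
Let $\xi$ solve $\xi_t-\Delta\xi=a\xi$ on $[t',t'']$ with zero boundary values, where $0\le a(x,t)\le a_0$.

{\rm(i)} If $0\le\xi(t')\not\equiv0$ and $t''\ge t'+1$, then $\langle\xi(t''),e_1\rangle\ge2c_0\|\xi(t'')\|_2>0$.

{\rm(ii)} If $\xi(t')\in\mathcal C^\pm$, then $\xi(t'')\in\mathcal C^\pm$.

{\rm(iii)} If $\xi(t'')\perp e_1$, then $\|\xi(t'')\|_2\le e^{-(\lambda_1+\mu)(t''-t')}\|\xi(t')\|_2$.
\end{Lemma}

\begin{proof}
Take $a_0\le1$. In (i), $S(1)\xi(t''-1)\le\xi(t'')\le eS(1)\xi(t''-1)$, so (\ref{dual}) provides $c_0$. Next, put $n=\|\xi\|_2$, $\xi_1=\langle\xi,e_1\rangle$ and $\theta=\xi_1/n$. While $n>0$,
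\[
n'/n\le-\lambda_1-2\mu(1-\theta^2)+a_0,\qquad|\xi_1'+\lambda_1\xi_1|\le a_0n.
\]
Hence $\theta'\ge2\mu\theta(1-\theta^2)-2a_0$ when $\theta\ge0$. This is positive near $\theta=c_0$ if $a_0$ is small. In $\mathcal C^+$ we also have $\xi_1'\ge-(\lambda_1+a_0/c_0)\xi_1$, so $\xi$ cannot reach zero. This proves (ii), by symmetry. In (iii), $\xi$ never belongs to $\mathcal C^\pm$, by (ii). So $n'\le-(\lambda_1+\mu)n$ for small $a_0$.
\end{proof}

In the rest of this section $d\ge3$, $K\ge1$ and $f=-g_K$, where
\[
g_K(r)\triangleq h(|r|/K)|r|^{p-1}r
\]
and one of the following holds:

\medskip
\noindent(A) $p>p_S$ and $h\equiv1$;\\
(B) $p\ge p_S$, $h=0$ on $[0,1]$, and $h(r)=e^{-1/\log r}$ for $r>1$.
\medskip

\noindent Let $G_K(r)=\int_0^rg_K\ge0$. Since $0\le rh'(r)\le1$, we have $0\le g_K'(r)\le(p+1)|r|^{p-1}$. An integration by parts gives
\begin{equation}\label{Pdef}
P_K(r)\triangleq rg_K(r)-(p+1)G_K(r)=\int_0^{|r|}s^{p+1}\frac{d}{ds}\big[h(s/K)\big]\,ds\ge0.
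\end{equation}
We usually drop the index $K$. For bounded $v\in H^2(\om)\cap H_0^1(\om)$, write
\[
Lv=\Delta v+g(v),\qquad\mathsf e(v)=\tfrac12|\nabla v|^2-G(v).
\]
For a vector field $Z\in C^1(\overline\om;\R^d)$, the Rellich--Pohozaev identity reads
\begin{equation}\label{Poh}
\int_\om Lv\;Z\cdot\nabla v=\frac12\int_{\p\om}|\p_\nu v|^2Z\cdot\nu+\int_\om\mathsf e(v)\,\mathrm{div}Z-\sum_{i,j}\int_\om\p_iZ_j\,\p_iv\,\p_jv.
\end{equation}

Fix $x_0\in\om$ and a smooth function $0\le b\not\equiv0$ with compact support in the unit ball. Set
\[
\gamma=\frac1{p-1},\qquad\ell=K^{-(p-1)/2},\qquad b_K(x)=K\,b\Big(\frac{x-x_0}{\ell}\Big).
\]
The function $b_K$ is the spike. We have $K=\ell^{-2\gamma}$ and
\begin{equation}\label{spike}
\|b_K\|_{H^1}^2\le C\ell^{d-2-4\gamma},\qquad\|b_K\|_2\le C\ell.
\end{equation}
The exponent $d-2-4\gamma$ is positive if $p>p_S$ and zero if $p=p_S$. In the second case, the slow growth of $h$ prevents almost stationary states from concentrating.

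\begin{Lemma}\label{Bubble}
Assume {\rm(B)} with $p=p_S$, and let $\Lambda,r_0>0$. Let $K_n\to\infty$, $0<\rho_n\le K_n^{-(p-1)/2}$ and $B(x_n,r_0)\subset\om$. If bounded functions $v_n\in H^2(\om)\cap H_0^1(\om)$ satisfy
\[
\|\nabla v_n\|_2+\|\Delta v_n+g_{K_n}(v_n)\|_2\le\Lambda,
\]
then $\rho_n^{-2}\int_{B(x_n,\rho_n)}v_n^2\to0$.
\end{Lemma}

\begin{proof}
\emph{Step 1. An annulus with very little energy.}
We drop $n$ and take $x_n=0$. Put $s=(d-2)/8$, and let $N\ge s$ be a large integer depending only on $d$ and $\Lambda$. Cut $\{\rho^{1/2}<|x|<\rho^{1/4}\}$ into $N$ annuli with equal ratios of radii. Since $p+1=2d/(d-2)$, one of them, $\mathcal A=\{r_1<|x|<r_2\}$, satisfies $\int_{\mathcal A}|v|^{p+1}\le C/N$. Define
\[
\zeta=\min\{(|x|/r_1)^s,(r_2/|x|)^s\}-1\ \mbox{ in }\mathcal A,\qquad\zeta=0\ \mbox{ elsewhere}.
\]
Then $|\nabla\zeta|^2\le2s^2(\zeta^2+1)/|x|^2$. Also $|x|\zeta\le1$, because $r_2/r_1=\rho^{-1/(4N)}$. We have
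\[
\|\nabla(\zeta v)\|_2^2=\int v^2|\nabla\zeta|^2+\int\zeta^2vg(v)-\int\zeta^2v\,Lv.
\]
By Hardy's inequality, the first and third terms on the right are each at most $\frac18\|\nabla(\zeta v)\|_2^2+C$. By Sobolev's inequality, the second is at most $\frac18\|\nabla(\zeta v)\|_2^2$ when $N$ is large. So $\|\nabla(\zeta v)\|_2\le C$.

Put $r=\sqrt{r_1r_2}$ and $\varsigma=s/(4N)\le1/4$. For small $\rho$ we have $\zeta^2\ge c\rho^{-\varsigma}$ on $\{r<|x|<2r\}$. The same two inequalities now give
\begin{equation}\label{neck}
\int_{r<|x|<2r}\big(|\nabla v|^2+r^{-2}v^2+|v|^{p+1}\big)\le C\rho^\varsigma.
\end{equation}

\emph{Step 2. The Pohozaev identity.}
Let $\vartheta\ge0$ be a cut-off function, equal to $1$ on $B(0,r)$ and supported in $B(0,2r)$, with $|\nabla\vartheta|\le C/r$. Take $Z=\vartheta x$ in (\ref{Poh}) and add $\frac{d-2}2\int\vartheta v\,Lv$. By (\ref{neck}),
\[
\int\vartheta\,Lv\,\Big(x\cdot\nabla v+\frac{d-2}2v\Big)=\frac{d-2}2\int\vartheta P(v)+O(\rho^\varsigma).
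\]
The left side is $O(r)$ by Hardy's inequality, and $\rho^{1/2}\le r\le\rho^\varsigma$. Therefore
\begin{equation}\label{Psmall}
\int_{|x|<\rho^{1/2}}P(v)\le C\rho^\varsigma.
\end{equation}

\emph{Step 3. Rescaling.}
Let $V_n(x)=\rho_n^{(d-2)/2}v_n(x_n+\rho_nx)$, extended by zero, and $k_n=K_n\rho_n^{(d-2)/2}\in[\rho_n^{(d-2)/2},1]$. Every subsequence has a further subsequence along which $k_n\to k\in[0,1]$ and $V_n\to V\in L^{p+1}(\R^d)$, a.e.\ and in $L^2_{\rm loc}$. It suffices to show that $V=0$.

Fix $a>k$. Since $rh'(r)=h(r)/\log^2r$, formula (\ref{Pdef}) gives $P_{k_n}(a)\ge c/\log^2\rho_n$ for large $n$. By (\ref{Psmall}), the integral of $P_{k_n}(V_n)$ over $\{|x|<\rho_n^{-1/2}\}$ is at most $C\rho_n^\varsigma$. So the subset of that ball where $|V_n|>a$ has measure tending to zero. Hence $|V|\le k$ a.e., and $g_{k_n}(V_n)\to0$ a.e. This last sequence is bounded in $L^{(p+1)/p}$, so it tends to zero in $L^1_{\rm loc}$. Finally, $\Delta V_n+g_{k_n}(V_n)$ has $L^2$ norm at most $\Lambda\rho_n$ on $\{|x|<r_0/\rho_n\}$. Thus $V$ is harmonic, and so $V=0$.
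\end{proof}

We come to the main estimate. It says that a spike which does not blow up disappears, uniformly in the control.

\begin{Proposition}\label{Vanish}
Assume {\rm(A)} or {\rm(B)}, and let $M,R,\alpha_1,\e>0$. There are $t_*\in(0,1)$ and $K_0$ such that the following holds for $K\ge K_0$. If $\|\psi\|_X\le R$, $0\le\alpha\le\alpha_1$, $u\in\U_M$, and $y=y(\cdot;\psi+\alpha b_K,u)$ exists on $[0,1]$, then
\[
\|y(t_*)-\psi\|_\infty\le\e.
\]
\end{Proposition}

\begin{proof}
Fix $\delta\in(0,1/2]$ with $(p+1)\delta^{p-1}\le1/8$. Then fix $r_0\in(0,1)$ with
\[
B(x_0,3r_0)\subset\om,\qquad\delta r_0^{-2\gamma}\ge2(R+1).
\]
The number $t_*\le r_0^2$ will be small, and $K$ will be so large that $\ell^2\le t_*/4$. Constants $C,c>0$ do not depend on $K,t_*,\psi,\alpha,u$, nor on the time $t_0$ introduced in Step 3.

\medskip
\emph{Step 1. Energy estimates.}
We use the concavity method of Levine \cite{Le}. Put $E=\int\mathsf e(y)$ and $H=1+\frac12\|y\|_2^2$, and fix $\theta\in(2/(p+1),1)$. By (\ref{spike}), (\ref{Pdef}) and Poincar\'e's inequality, there is $C_1$ with $E(0)\le C_1$ and
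\begin{align*}
E'&=-\|y_t\|_2^2+\langle\chi_\omega u,y_t\rangle\le-\theta\|y_t\|_2^2+C_1,\\
H'&=-\|\nabla y\|_2^2+\langle g(y)+\chi_\omega u,y\rangle\ge-(p+1)E+\tfrac{p-1}4\|\nabla y\|_2^2-C_1.
\end{align*}
With $D(t)=\theta\int_0^t\|y_t\|_2^2-3C_1$, it follows that
\[
H'\ge(p+1)D+\tfrac{p-1}4\|\nabla y\|_2^2\qquad\mbox{on }(0,1).
\]
Suppose $D(t)>0$ for some $t\le1/2$. On $(t,1)$ we have $2HD'\ge\theta(H')^2\ge\theta(p+1)DH'$. So $DH^{-k}$ is nondecreasing there, where $k=\theta(p+1)/2>1$. Hence $H'\ge(p+1)D(t)H(t)^{-k}H^k$ on $(t,1)$. Since $H$ stays finite, integration gives $D(t)\le CH(t)$.

On the other hand, $H(t)\le C+t\int_0^t\|y_t\|_2^2$. So, for some $t_1\in(0,1/2]$ depending only on $p$,
\begin{equation}\label{en1}
\int_0^{t_1}\|y_t\|_2^2\le C,\qquad\|y(t)-\psi\|_2\le C(\sqrt t+\ell)\quad(0\le t\le t_1).
\end{equation}
Returning to the relations for $H'$, we get
\begin{equation}\label{en2}
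\|\nabla y\|_2^2+\int_\om yg(y)\le C(1+\|y_t\|_2)\qquad\mbox{a.e. in }(0,t_1).
\end{equation}
As $Ly=y_t-\chi_\omega u$, identity (\ref{Poh}) with $Z=\nu$ on $\p\om$ then yields
\begin{equation}\label{en3}
\int_0^{t_1}\!\!\int_{\p\om}|\p_\nu y|^2\le C.
\end{equation}

\emph{Step 2. The weighted energy.}
Let $x_1\in B(x_0,2r_0)$ and $0\le t<s\le t_1$. Put $\tau=s-t$, $\beta=1+2\gamma$, and
\[
\Phi=(4\pi\tau)^{-d/2}e^{-|x-x_1|^2/(4\tau)},\quad I=\tau^{2\gamma}\int_\om y^2\Phi,\quad W=\tau^\beta\int_\om\mathsf e(y)\Phi+\frac\gamma2I.
\]
We claim that
\begin{equation}\label{Morrey}
I(t)\le C\Theta,\qquad\mbox{where }\ \Theta\triangleq s^{2\gamma}+s+\|b_K\|_{H^1}^2\sup_{B(x_0,\ell)}\Phi(\cdot,0).
\end{equation}
Write $Y=(x-x_1)/(2\tau)$, so that $\nabla\Phi=-Y\Phi$ and $\Phi_t=\mathrm{div}(Y\Phi)$. Put
\[
\mathcal R=\frac12\int_{\p\om}|\p_\nu y|^2\,Y\cdot\nu\,\Phi.
\]
Integration by parts and (\ref{Poh}) with $Z=Y\Phi$ give
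\begin{align*}
\frac d{dt}\int\mathsf e(y)\Phi&=-\int(Ly-Y\cdot\nabla y)(y_t-Y\cdot\nabla y)\Phi+\frac1{2\tau}\int|\nabla y|^2\Phi-\mathcal R,\\
\frac12\frac d{dt}\int y^2\Phi&=\int y(y_t-Y\cdot\nabla y)\Phi=\int\big(yg(y)-|\nabla y|^2+\chi_\omega uy\big)\Phi.
\end{align*}
With $Q=y_t-Y\cdot\nabla y-\gamma y/\tau$, these combine into
\begin{align*}
W'&=-\tau^\beta\Big(\int(Q-\chi_\omega u)Q\,\Phi+\frac\gamma\tau\int P(y)\Phi+\mathcal R\Big),\\
\frac\tau2I'&=\frac12I-(p+1)W+\tau^\beta\int\Big(\frac{p-1}2|\nabla y|^2+P(y)+\chi_\omega uy\Big)\Phi.
\end{align*}
H\"older's inequality gives $\int u^2\Phi\le C\tau^{-d/q}\le C/\tau$. On $\p\om$ we have $|x-x_1|\ge r_0$, hence $\tau^\beta|Y|\Phi\le C\tau$. The first identity and (\ref{en3}) therefore give $W(t)\le W(0)+Cs\le C\Theta$.

Since $\tau^\beta\int|uy|\Phi\le I/4+C\tau$, the second identity gives $2\tau I'\ge I-C\Theta$. If $I$ exceeded this last quantity $C\Theta$ at some time, it would increase from then on. But $I\to0$ as $t\to s$, because $y$ is bounded on $[0,s]$. This proves (\ref{Morrey}).

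\medskip
\emph{Step 3. A pointwise bound.}
Take $t_*\le t_1$. If $p>p_S$, let $t_0\in(0,t_*/4)$ be any fixed number, and put $t_e=t_*$. If $p=p_S$, we use (\ref{en1}), (\ref{en2}) and the weak type inequality for the maximal function of $\|y_t\|_2^2$. They provide $t_0\in(t_*/8,t_*/4)$, depending on $y$, such that $y(t_0)\in H^2(\om)$ and
\begin{equation}\label{good}
\|\nabla y(t_0)\|_2^2+\|Ly(t_0)\|_2^2\le\frac C{t_*},\qquad\|y(t)-y(t_0)\|_2^2\le\frac C{t_*}(t-t_0)^2
\end{equation}
for $t_0\le t\le t_*$. In that case put $t_e=t_0+\ell^2$. In both cases define
\[
\rho(x,t)=\min\Big\{r_0,\ \max\big\{(|x-x_0|-r_0)^+,\sqrt{(t-t_0)^+}\big\}\Big\}.
\]
We claim that, for small $t_*$ and then large $K$,
\begin{equation}\label{point}
\rho^{2\gamma}|y|<\delta\qquad\mbox{on }\overline\om\times[0,t_e].
\end{equation}

This holds at $t=0$. Suppose that equality first occurs at $(\hat x,\hat t)$, and put $\hat\rho=\rho(\hat x,\hat t)$. Consider the points of $\overline\om\times[0,\hat t]$ with $|x-\hat x|\le\hat\rho/2$ and $\hat t-t\le\hat\rho^2/4$. There $\rho\ge\hat\rho/2$, so $|y|\le C\hat\rho^{-2\gamma}$, and $y=\psi$ at those with $t=0$. On the rescaled set, the function $\hat\rho^{2\gamma}y(\hat x+\hat\rho x,\hat t+\hat\rho^2t)$ is bounded and solves a heat equation whose source is bounded in $L^\infty(L^q)$. The local H\"older estimate up to the parabolic boundary \cite[Ch.~III, Theorem~10.1]{LSU} shows that
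\begin{equation}\label{peak}
|y(\cdot,\hat t)|\ge\tfrac12\delta\hat\rho^{-2\gamma}\qquad\mbox{on }B(\hat x,c\hat\rho),
\end{equation}
with $c<1/2$. This ball lies in $\om$, since $y=0$ on $\p\om$.

On the ball $|y-\psi|\ge1$, so (\ref{en1}) gives $\hat\rho^d\le Ct_*$. For small $t_*$ we conclude that $\hat\rho<r_0$, that $\hat x\in B(x_0,2r_0)$, and that $s\triangleq\hat t+\hat\rho^2\le Ct_*^{2/d}\le t_1$. Apply (\ref{Morrey}) with this $s$ and $x_1=\hat x$. By (\ref{peak}) we have $I(\hat t)\ge c$, hence $\Theta\ge c$.

If $|\hat x-x_0|\ge r_0$, the supremum in $\Theta$ is at most $Cs$, and $\Theta\ge c$ is impossible for small $t_*$. Hence $|\hat x-x_0|<r_0$, and so $\hat t=t_0+\hat\rho^2$.

If $p>p_S$, then $\Theta\le s^{2\gamma}+s+C\ell^{d-2-4\gamma}t_0^{-d/2}$. This contradicts $\Theta\ge c$ when $t_*$ is small, independently of $t_0$, and $K$ is large.

If $p=p_S$, then $\hat\rho\le\ell$ and $4\gamma=d-2$. By (\ref{peak}) and (\ref{good}),
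\[
\hat\rho^{-2}\int_{B(\hat x,\hat\rho)}y(t_0)^2\ge c-C\ell^2/t_*.
\]
For large $K$ this contradicts Lemma~\ref{Bubble}. Thus (\ref{point}) holds.

\medskip
\emph{Step 4. Comparison with the solution without a spike.}
Let $\bar y=y(\cdot;\psi,u)$. Recall that $|g(r)|\le|r|^p$ and that bounded subsets of $X$ are precompact in $C_0(\om)$. We can therefore fix $t_*$ so small that, in addition, $\bar y$ exists on $[0,t_*]$ and
\[
\|\bar y(t)-\psi\|_\infty\le\min\{1,\e/2\},\qquad\|\bar y(t)-\psi\|_2\le C\sqrt t.
\]
It remains to show that $\xi=y-\bar y$ satisfies $\|\xi(t_*)\|_\infty\le\e/2$.

Let $p>p_S$. On $(t_0,t_*]$, both $|y|$ and $|\bar y|$ are at most $\delta(t-t_0)^{-\gamma}$. So $\xi_t-\Delta\xi=a\xi$, with $0\le a\le1/(4t)$ on $[2t_0,t_*]$. By comparison and (\ref{en1}),
\[
\|\xi(t_*)\|_\infty\le\Big(\frac{t_*}{2t_0}\Big)^{1/4}\big\|S(t_*-2t_0)|\xi(2t_0)|\big\|_\infty\le C(t_*)\,t_0^{-1/4}(\sqrt{t_0}+\ell).
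\]
We choose $t_0$ small and then $K$ large.

Let $p=p_S$. By (\ref{point}), $\|y(t_e)\|_\infty\le K/2$, and $t_e\le t_*/2$. For large $K$, (\ref{smooth}) shows that $|y|<K$ after time $t_e$, so $g(y)=0$ there. Also $g(\bar y)=0$. Since $|g(r)|\le rg(r)/K$, estimates (\ref{en1}) and (\ref{en2}) give $\int_0^{t_e}\|g(y)\|_1\le C/K$. Duhamel's formula yields $\|\xi(t_*)\|_\infty\le C(t_*)(\ell+K^{-1})$, which is small for large $K$.
\end{proof}

\section{Proofs of Theorems~\ref{Sub}--\ref{Critical}}

We begin with the subcritical case. The next proof adapts the bootstrap of \cite{Q}; compare \cite{AQ}.

\begin{Proposition}\label{Bound}
Assume $(H_1)$ and $(H_3)$ with $p<p_S$, and fix $y_0$, $M$ and $T$. The states of all admissible controls with $T(u)\le T$ are uniformly bounded on $\om\times(0,T)$.
\end{Proposition}

\begin{proof}
Put $g=-f$, and define $G$ and $E$ from $g$ as before. For some $t_0\in(0,T)$, the states are uniformly bounded on $[0,t_0]$, and $y(t_0)$ is bounded in $X$. Let $J=(t_0,T)$. From $E'\le-\frac12\|y_t\|_2^2+C$ and $E(T)=0$ we get $\int_J\|y_t\|_2^2\le C$, together with $E\le C$ and $\|y\|_2\le C$ on $J$. Moreover,
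\[
\langle y,y_t\rangle=-2E+\int_\om\big(yg(y)-2G(y)+\chi_\omega uy\big),
\]
and $rg(r)-2G(r)\ge c|r|^{p+1}-C$ by $(H_3)$. Hence
\begin{equation}\label{N}
N(t)\triangleq1+\|y(t)\|_{p+1}^{p+1}\le C(1+|\langle y,y_t\rangle|).
\end{equation}
In particular, $N$ is bounded in $L^2(J)$.

Suppose that $N$ is bounded in $L^s(J)$ for some $s\ge2$. Given $t\in J$ and a small $\tau>0$, there is $t'\in J$ with $|t-t'|\le\tau$ and $N(t')\le C\tau^{-1/s}$. Since $\|y(t)-y(t')\|_2^2\le C\tau$,
\[
|\{|y(t)|>2k\}|\le C\tau k^{-2}+C\tau^{-1/s}k^{-p-1}.
\]
For large $k$, the choice $\tau=k^{-(p-1)s/(s+1)}$ makes the right side $Ck^{-p-1+(p-1)/(s+1)}$. Therefore
\begin{equation}\label{Lr}
\sup_J\|y\|_r\le C,\qquad r=p+1-(p-1)/s.
\end{equation}
Put $m=(p+1)/p$, and define $\theta\in(0,1)$ by $\frac1r=\frac\theta{p+1}+\frac{1-\theta}2$. Then $\frac\theta{p+1}=(s-1)\frac{1-\theta}2$, and consequently
\[
1-\frac1r=\frac\theta m+\frac{1-\theta}2,\qquad\frac1{s+1}=\frac\theta{m(s+1)}+\frac{1-\theta}2.
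\]
By (\ref{N}) and (\ref{Lr}), $N\le C(1+\|y_t\|_m^\theta\|y_t\|_2^{1-\theta})$. Also $\|g(y)\|_m\le CN^{1/m}$. We apply H\"older's inequality in time, and then maximal regularity after cutting $y$ off near $t=0$. This gives
\[
\|N\|_{L^{s+1}(J)}\le C\big(1+\|y_t\|_{L^{m(s+1)}(J;L^m(\om))}^\theta\big)\le C\big(1+\|N\|_{L^{s+1}(J)}^{\theta/m}\big).
\]
As $\theta/m<1$, $N$ is bounded in $L^{s+1}(J)$.

By induction, $\sup_J\|y\|_r\le C(r)$ for every $r<p+1$. Since $p<p_S$, we may choose $r$ so that $k\triangleq r/(p-1)>\max\{1,d/2\}$. Then $\|g(y)\|_k\le C\|y\|_\infty$, and
\[
\|y(t)\|_\infty\le C+C\int_0^t(t-t')^{-d/(2k)}\|y(t')\|_\infty\,dt'.
\]
The singular Gronwall inequality gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Sub}]
Let $\{u_n\}$ be a minimizing sequence with $T(u_n)\le T$. By Proposition~\ref{Bound} and (\ref{smooth}), a subsequence of the states converges in $C([0,T];C_0(\om))$, while $u_n\to u\in\U_M$ weakly star. The limit state is $y(\cdot;y_0,u)$, and it vanishes at time $T^*(M)$. So $u$ is optimal. The bang-bang property is Lemma~\ref{Local}(ii).
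\end{proof}

From now on $f=-g_K$, in case (A) or (B). Let $\mathcal B_M$ be the set of $y_0\in C_0(\om)$ such that

\medskip
\noindent(a) $\Tm(y_0,u)\le2$ whenever $u\in\U_M$ and $u\ge0$ a.e.\ in $\omega\times(0,2)$;\\
(b) $\Tm(y_0,u)>2$ for some $u\in\U_M$.
\medskip

\noindent For such data, every surviving state can be raised. Indeed, let $y_0\in\mathcal B_M$, $u\in\U_M$ and $\Tm(y_0,u)>2$. By (a), $u^-=\max\{-u,0\}$ is not zero on $\omega\times(0,2)$. For $\vartheta\in(0,1)$, put
\[
u_\vartheta\triangleq u+\vartheta\chi_{(0,2)}u^-.
\]
Then $|u_\vartheta|\le|u|$, so $u_\vartheta\in\U_M$. For small $\vartheta$ we have $\Tm(y_0,u_\vartheta)>2$, and
\begin{equation}\label{raise}
0\le y(2;y_0,u_\vartheta)-y(2;y_0,u)\not\equiv0.
\end{equation}
This difference tends to zero in $C_0(\om)$ as $\vartheta\to0$.

\begin{Proposition}\label{Threshold}
There is $\alpha_1$, independent of $K$, with the following property. Suppose that $B(x_0,\ell)\subset\om$, that $\psi\in X$, and that $y(\cdot;\psi,0)$ exists and is bounded by $K$ in absolute value on $[0,2]$. Then there is $\alpha_0\in(0,\alpha_1]$ such that, for every $M>0$, the function $y^0=\psi+\alpha_0b_K$ belongs to $\mathcal B_M$ and to the closure of its interior in $C_0(\om)$.
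\end{Proposition}

\begin{proof}
Write $y_\alpha=y(\cdot;\psi+\alpha b_K,0)$ for $\alpha\ge0$. By comparison, $y_\alpha\ge-K$ for $t\le2$, as long as it exists. We use Kaplan's argument \cite{K}. Let $\varphi$ be the first Dirichlet eigenfunction of $B(x_0,\ell)$, with integral $1$, and put $j=\int(1+y_\alpha/K)\varphi$. Green's formula and Jensen's inequality give
\[
\ell^2j'\ge cj^p-Cj-C,\qquad j(0)\ge c\alpha,
\]
with constants depending only on $d,p,h,b$. Hence $y_{\alpha_1}$ blows up before time $\ell^2\le1$ if $\alpha_1$ is large.

Let $\alpha_0$ be the least $\alpha\ge0$ with $\Tm(\psi+\alpha b_K,0)\le2$. It exists by lower semicontinuity, and $0<\alpha_0\le\alpha_1$. The solution $y_{\alpha_0}$ is unbounded above, so $y^0$ satisfies (a) by comparison.

Fix $t'\in(0,\Tm(y^0,0))$, and let $u=-\eta\chi_{(0,t')}$, where $\eta>0$ is a small constant. Then $u\in\U_M$, $\Tm(y^0,u)>t'$ and $\Tm(\psi,u)>2$. Since $g$ is nondecreasing,
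\[
y_{\alpha_0}(t')-y(t';y^0,u)\ge\eta\int_0^{t'}S(s)\chi_\omega\,ds\ge ce_1.
\]
As $\alpha\mapsto y_\alpha(t')\in X$ is continuous at $\alpha_0$, we get $y(t';y^0,u)\le y_\alpha(t')$ for some $\alpha<\alpha_0$. On $[t',2]$ the solution $y(\cdot;y^0,u)$ therefore lies between the bounded functions $y(\cdot;\psi,u)$ and $y_\alpha$. So (b) holds for $y^0$, and hence for all nearby data.

Finally, let $\alpha>\alpha_0$ be close to $\alpha_0$. Then
\[
y_\alpha(t')-y_{\alpha_0}(t')\ge(\alpha-\alpha_0)S(t')b_K\ge ce_1.
\]
Every $y_0$ near $\psi+\alpha b_K$ in $C_0(\om)$ thus satisfies $y(t';y_0,0)\ge y_{\alpha_0}(t')$, and hence (a). So $\psi+\alpha b_K$ is an interior point of $\mathcal B_M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Power}]
We are in case (A), where $g$ does not depend on $K$.

\medskip
\emph{Step 1. The datum and its surviving trajectories.}
Let $\psi=-Ae_1$ with $A>0$ small. Apply Proposition~\ref{Vanish} with $R=\|\psi\|_X$, with the $\alpha_1$ of Proposition~\ref{Threshold}, and with both $\e$ and the control bound equal to $A^p$. Fix a large $K$. The zero state is exponentially stable, so Proposition~\ref{Threshold} applies. We take $y_0=y^0$.

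Let $M\le A^p$, $u\in\U_M$ and $\Tm(y_0,u)>2$. Then $\|y(t_*)+Ae_1\|_\infty\le A^p$. By stability of the zero state, $y$ is global and $\|y(t)\|_\infty\le CA$ for $t\ge t_*$. The function $\zeta=y+Ae^{-\lambda_1(t-t_*)}e_1$ solves a heat equation whose value at $t_*$ and whose source are $O(A^p)$, in $L^\infty$ and $L^\infty(L^q)$ respectively. Hence
\[
\|\zeta(2)\|_X+\|\zeta_t\|_{L^2(3,4;L^2(\om))}\le CA^p.
\]
These constants do not depend on $A$ or $K$. We fix $A$ so small that, for every such $u$,
\begin{equation}\label{small}
p|y|^{p-1}\le a_0\quad\mbox{for }t\ge2,\qquad y(2)\le-cAe_1,
\end{equation}
and that there is $t_2\in(3,4)$ at which $y$ is differentiable in $L^2(\om)$, with
\begin{equation}\label{speed}
0<\tfrac12\|y_t(t_2)\|_2\le\langle y_t(t_2),e_1\rangle\le CA.
\end{equation}
From now on constants may depend on $A$, but not on $M$ or $u$.

\medskip
\emph{Step 2. Admissibility and a lower bound for the time.}
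Use the control from (b) up to time $2$, and then switch it off. The state decays to zero, so Lemma~\ref{Local}(i) with $\phi=0$ eventually completes an admissible control. This works for every $M\le A^p$, hence for every $M>0$.

Let $M\le A^p$, and let $u$ be admissible. By (\ref{small}), $T(u)>2$. For $t\ge2$ we have $y_t-\Delta y=ay+\chi_\omega u$ with $0\le a\le\lambda_1/2$. In this linear equation, the contribution of $y(2)$ is at most $-cAe^{-\lambda_1(t-2)}e_1$, and that of $u$ has $L^2$ norm at most $CM$. They cancel at $T(u)$. Thus
\begin{equation}\label{lower}
e^{-\lambda_1T^*(M)}\le CM.
\end{equation}
Choose $m_1\in(0,A^p]$ such that $T^*(M)\ge7$ for $M\le m_1$.

\medskip
\emph{Step 3. If an optimal control exists, then $T^*$ is very steep.}
Let $M<m_1$, and suppose that $u$ is optimal, with state $y$. Put $T=T^*(M)$. We claim that there are arbitrarily small $\eta>0$ with
\begin{equation}\label{steep}
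T^*\big(M+C\eta Me^{-\mu T}\big)\le T-\eta.
\end{equation}
Let $w=y(t_2;y_0,u_\vartheta)-y(t_2)$, which tends to zero as $\vartheta\to0$. By (\ref{raise}), (\ref{small}) and Lemma~\ref{Cone}(i),
\[
\langle w,e_1\rangle\ge2c_0\|w\|_2>0.
\]
For $\eta\in[0,1]$, let $\tilde y$ be the state produced by $u_\vartheta$ before time $t_2$ and by $u(\cdot+\eta)$ after it. For $t\ge t_2$, the function $\xi_\eta(t)=\tilde y(t)-y(t+\eta)$ solves an equation of the type in Lemma~\ref{Cone}, and
\[
\xi_\eta(t_2)=w-\eta y_t(t_2)+o(\eta)\qquad\mbox{in }L^2(\om).
\]
This belongs to $\mathcal C^+$ for $\eta=0$. By (\ref{speed}), it belongs to $\mathcal C^-$ for $\eta=\|w\|_2^{1/2}$, if $\vartheta$ is small. By Lemma~\ref{Cone}(ii) and continuity in $\eta$, there is $\eta\in(0,\|w\|_2^{1/2})$ with $\xi_\eta(T-2)\perp e_1$.

For this $\eta$ we have $\xi_\eta(t_2)\notin\mathcal C^+$, so that
\[
2c_0\|w\|_2-C\eta\le\langle\xi_\eta(t_2),e_1\rangle\le c_0\|w\|_2+C\eta.
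\]
Hence $\|w\|_2\le C\eta$ and $\|\xi_\eta(t_2)\|_2\le C\eta$. Lemma~\ref{Cone}(iii) and (\ref{lower}) give
\[
\|\xi_\eta(T-2)\|_2\le C\eta e^{-(\lambda_1+\mu)T}\le C\eta Me^{-\mu T}.
\]
Moreover, $\|\xi_\eta(T-2)\|_\infty\to0$ as $\vartheta\to0$. Apply Lemma~\ref{Local}(i) on $(T-2,T-1)$ with $\phi=y(\cdot+\eta)$. An additional control of norm at most $C\eta Me^{-\mu T}$ makes the state equal to $y(\cdot+\eta)$ from time $T-1$ on. That state vanishes at time $T-\eta$, which proves (\ref{steep}).

\medskip
\emph{Step 4. The measure estimate.}
The function $\Psi(M)=e^{-\mu T^*(M)}$ is nondecreasing, hence differentiable a.e. Let $M<m\le m_1$ be a point of differentiability at which an optimal control exists. By (\ref{steep}), $\Psi'(M)\ge c/M\ge c/m$. By (\ref{lower}), the set of such $M$ has outer measure at most
\[
Cm\int_0^m\Psi'\le Cm\Psi(m)\le Cm^{1+\mu/\lambda_1}.
\]
For $m>m_1$ it suffices to enlarge $C$. The theorem holds with $\sigma=(\lambda_2-\lambda_1)/(2\lambda_1)$.
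\end{proof}

\begin{proof}[Proof of Theorem~\ref{Critical}]
We are in case (B). Let $B=2+C_0M$, and let $A_0$ be given by Lemma~\ref{Heat}, enlarged so that $A_0\|e_1\|_\infty>B$. Put $A=e^{2\lambda_1}A_0$ and $R=A\|e_1\|_X+1$. Take $t_*$ and $K_0$ from Proposition~\ref{Vanish}, with $\e=1$ and the $\alpha_1$ of Proposition~\ref{Threshold}. Fix
\[
K>\max\{K_0,\ R+B+C_0M\}.
\]
Let $y^0=-Ae_1+\alpha_0b_K$ be the datum given by Proposition~\ref{Threshold}.

Since $y^0\in W^{2,q}(\om)\cap W_0^{1,q}(\om)$, we have $S(t)y^0\to y^0$ in $X$ as $t\to0$. By Duhamel's formula and (\ref{smooth}), there are $t'\in(0,1)$ and an open neighbourhood $\mathcal N$ of $y^0$ in $C_0(\om)$ such that
\[
\|y(t';y_0,u)-y^0\|_X\le1\qquad\mbox{for }y_0\in\mathcal N,\ u\in\U_M.
\]
Let $\mathcal O$ be the intersection of $\mathcal N$ with the interior of $\mathcal B_M$. It is open and non-empty.

Let $y_0\in\mathcal O$, $u\in\U_M$ and $\Tm(y_0,u)>2$. Proposition~\ref{Vanish}, applied from time $t'$, gives $\|y(t'+t_*)+Ae_1\|_\infty\le2$. By (\ref{smooth}), the state then stays in $[-K,K]$, where $f=0$. Thus
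\begin{equation}\label{final}
\|y(2)+A'e_1\|_\infty\le B\qquad\mbox{for some }A'\in[A_0,A].
\end{equation}
By the choice of $K$, the equation also remains linear along every trajectory that starts within distance $1$ of $y(2)$ in $C_0(\om)$ and has its control in $\U_M$. In particular, the control from (b), followed by free decay and Lemma~\ref{Local}(i), gives an admissible control.

Now let $u$ be any admissible control. By (\ref{final}), $y(2)\ne0$, so $T(u)>2$. Use $u_\vartheta$ on $(0,2)$, with $\vartheta$ small. By (\ref{raise}), (\ref{final}) and Lemma~\ref{Heat}, the resulting state at time $2$ can be steered to zero, by a control in $\U_M$, in a time less than $T(u)-2$. Every admissible control can therefore be strictly improved, and $(P)$ has no optimal control.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AQ} H. Amann and P. Quittner, Optimal control problems with final observation governed by explosive parabolic equations, SIAM J. Control Optim. 44 (2005), 1215--1238.

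\bibitem{CDZ} K.-S. Chou, S.-Z. Du and G.-F. Zheng, On partial regularity of the borderline solution of semilinear parabolic problems, Calc. Var. Partial Differential Equations 30 (2007), 251--275.

\bibitem{F} H. O. Fattorini, Time-optimal control of solutions of operational differential equations, J. SIAM Control Ser. A 2 (1964), 54--59.

\bibitem{GV} V. A. Galaktionov and J. L. V\'azquez, Continuation of blowup solutions of nonlinear heat equations in several space dimensions, Comm. Pure Appl. Math. 50 (1997), 1--67.

\bibitem{GK} Y. Giga and R. V. Kohn, Nondegeneracy of blowup for semilinear heat equations, Comm. Pure Appl. Math. 42 (1989), 845--884.

\bibitem{K} S. Kaplan, On the growth of solutions of quasi-linear parabolic equations, Comm. Pure Appl. Math. 16 (1963), 305--330.

\bibitem{KW} K. Kunisch and L. Wang, Bang-bang property of time optimal controls of semilinear parabolic equation, Discrete Contin. Dyn. Syst. 36 (2016), 279--302.

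\bibitem{LSU} O. A. Lady\v zenskaja, V. A. Solonnikov and N. N. Ural'ceva, Linear and Quasi-linear Equations of Parabolic Type, Amer. Math. Soc., Providence, 1968.

\bibitem{Le} H. A. Levine, Some nonexistence and instability theorems for solutions of formally parabolic equations of the form $Pu_t=-Au+\mathcal F(u)$, Arch. Rational Mech. Anal. 51 (1973), 371--386.

\bibitem{MS} V. J. Mizel and T. I. Seidman, An abstract bang-bang principle and time-optimal boundary control of the heat equation, SIAM J. Control Optim. 35 (1997), 1204--1216.

\bibitem{PWZ} K. D. Phung, L. Wang and C. Zhang, Bang-bang property for time optimal control of semilinear heat equation, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 31 (2014), 477--499.

\bibitem{Q} P. Quittner, A priori bounds for global solutions of a semilinear parabolic problem, Acta Math. Univ. Comenian. 68 (1999), 195--203.

\bibitem{QS} P. Quittner and Ph. Souplet, Superlinear Parabolic Problems, 2nd ed., Birkh\"auser, Cham, 2019.

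\bibitem{S} Ph. Souplet, Morrey spaces and classification of global solutions for a supercritical semilinear heat equation in $\R^n$, J. Funct. Anal. 272 (2017), 2005--2037.

\bibitem{St} M. Struwe, The existence of surfaces of constant mean curvature with free boundaries, Acta Math. 160 (1988), 19--64.

\bibitem{W} G. Wang, $L^\infty$-null controllability for the heat equation and its consequences for the time optimal control problem, SIAM J. Control Optim. 47 (2008), 1701--1720.

\bibitem{WY} L. Wang and Q. Yan, Bang-bang property of time optimal controls for some semilinear heat equation, arXiv:1510.03673 (2015).

\end{thebibliography}

\end{document}
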